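# Ascending Tilt Overcomes the Barren Plateau of the Global Cost: Polynomial-Shot Training and a Separation from Every Fixed Tilt

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global cost of a variational circuit, its infidelity with an input state, has a barren plateau. The usual local surrogate is trainable, but its minimizer can have exponentially small fidelity. The Quantum Tilted Loss interpolates between the two, at a worst-case shot cost that is exponential in the tilt. We prove that an ascending tilt avoids this cost. For every input state and every constant-depth or matchgate ansatz, a doubling schedule finds the global optimum to any fixed accuracy with polynomially many shots. For product and matchgate circuits on $n$ qubits, accuracy $\varepsilon$ takes total time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$. Conversely, any optimizer that evaluates the loss at one fixed tilt needs $\exp(n^{\Omega(1)})$ evaluations or comparable precision, even when the optimal fidelity is $0.99$. A successful schedule must visit every scale between $1/n$ and $1$, up to polylogarithmic factors.

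## I. Introduction

Many variational tasks, including state compilation and state learning, ask for a circuit state $|x\rangle$ with large fidelity $F(x)=\langle x|\rho|x\rangle$ to an input $\rho$. The global cost $1-F$ has a barren plateau even for product circuits [3]. The standard remedy is a local cost: undo the circuit and minimize the mean number of excited qubits [2,3]. This is faithful only when the ansatz represents $\rho$ almost exactly. Consider

$$\rho=0.99\,|0\rangle\langle0|^{\otimes n}+0.01\,|+\rangle\langle+|^{\otimes n}.$$

The best product state has fidelity at least $0.99$. The minimizer of the local cost rotates every qubit by a constant angle and has fidelity $e^{-\Omega(n)}$.

Nonlinear objectives offer another route [4,5]. Qiu, Lumbreras, Li and Rebentrost [1] unified several of them in the Quantum Tilted Loss (QTL), $\mathcal L_\gamma(O,\rho)=\gamma^{-1}\log\mathrm{Tr}(e^{\gamma O}\rho)$. They identified a trainability–estimability trade-off: strong tilting restores gradients but can make them exponentially expensive to measure (see also [9,10]). They observed numerically that an ascending tilt can beat a fixed one, and asked for a principled way to design the schedule. Related schedules appear in [6,7,8]. To our knowledge, none has been proved to turn an exponential training cost into a polynomial one.

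In this work we give such a proof. We take the fidelity benchmark of [1], allow an arbitrary unknown input, and tilt the local cost. A tilt $\gamma=-\beta$ resolves the landscape at distance $\beta^{-1/2}$. Within that distance of the optimum, the tilted partition function is bounded below independently of $n$, so it is cheap to estimate. Each tilt then locates the optimum well enough to make twice that tilt affordable. Our contributions are the following.

- **Global optimization with polynomially many shots.** For every input and every constant-depth or matchgate ansatz, an ascending tilt finds fidelity within any fixed $\varepsilon$ of the optimum. For product and matchgate circuits the running time is also polynomial (Theorem 5).
- **A single trajectory from any initialization.** One update per doubling of the tilt, followed by a few updates at constant tilt, minimizes the global cost up to a constant factor (Theorem 6).
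- **Separation from fixed and sparse schedules.** No optimizer succeeds efficiently with one fixed tilt. A prescribed schedule needs $\Omega(\log n/\log\log n)$ distinct tilts, and $O(\log n)$ suffice (Theorem 8).

The closest rigorous work concerns agnostic tomography. Bakshi et al. [11] find the closest product state with $n^{\mathrm{poly}(1/\varepsilon)}$ copies and time. Theorem 5 removes $\varepsilon$ from the exponent of $n$, using only single-qubit measurements. It gives the same guarantee for pure fermionic Gaussian states, for which the learning algorithms we know assume a nearly Gaussian input [13]. Arulandhu et al. [12] use robust statistics to learn nearly product states from single-qubit measurements.

Several ideas below are borrowed. We take from [11] the idea of maintaining a short list of separated candidates. Gradual sharpening is classical graduated non-convexity [14], and our subspace step follows spectral methods for mixtures [15]. The lower bound combines the statistical-query argument used in [17] with Fourier matching of the kind used in [16].

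## II. Quantum Tilted Loss for state approximation

### A. Notations and preliminaries

Let $\rho$ be any $n$-qubit state and let $H=\sum_j|1\rangle\langle1|_j$. A parameter choice $x$ specifies a unitary $U_x$ from one of three families.

- **(S) Shallow circuits.** A layer of arbitrary single-qubit gates is followed by $D$ layers of arbitrary two-qubit gates. The architecture is fixed, with any connectivity, and $D$ is constant.
- **(P) Product circuits.** This is the case $D=0$.
- **(G) Matchgate circuits.** These are all fermionic Gaussian unitaries, of any depth. They act on the Jordan–Wigner Majorana operators $w_1,\dots,w_{2n}$ by elements of $O(2n)$.

Write $|x\rangle=U_x|0^n\rangle$ and $H_x=U_xHU_x^\dagger$. Fix a maximizer $x_*$ of $F$ and put $F_*=F(x_*)$. Constants $C,c,K$ and polynomial degrees may depend on $D$.

We describe states by the expectations of operators $P_\alpha$. In (G) these are the $iw_aw_b$ with $a<b$. In (S), let $B_j$ be the forward light cone of qubit $j$, and let $A_j$ be the union of the $B_i$ that meet $B_j$. The $P_\alpha$ are then the non-identity Pauli strings supported in some $A_j$. Define

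$$b(\sigma)=(\mathrm{Tr}\,\sigma P_\alpha)_\alpha,\qquad b(x)=b(|x\rangle\langle x|),\qquad d(x,y)=|b(x)-b(y)|,$$

with the Euclidean norm. Let $\mathrm{Near}(r)$ be a parameter $y$ minimizing $|b(y)-r|$. For every $y$,

$$d(\mathrm{Near}(r),y)\le2|r-b(y)|.\tag{1}$$

In (P), Near normalizes each Bloch vector. In (G), it brings an antisymmetric matrix to normal form and sets its singular values to one. Both take polynomial time.

### B. Definition and properties

**Definition 1 (Tilted local cost).** For $\beta>0$ let

$$M_x=e^{-\beta H_x},\qquad Z_\beta(x)=\mathrm{Tr}(\rho M_x),\qquad \mathcal L_{-\beta}(H,U_x^\dagger\rho U_x)=-\tfrac1\beta\log Z_\beta(x).$$

As $\beta\to0$ the loss becomes the local cost $\mathrm{Tr}(\rho H_x)$. At the other end, $Z_\infty=F$.

One shot applies $U_x^\dagger$ to $\rho$ and records the Hamming weight $E$ of the outcome. Since $e^{-\beta E}\in[0,1]$, Hoeffding's inequality estimates $Z_\beta(x)$ to additive error $\xi$, with failure probability $\zeta$, from $O(\xi^{-2}\log(1/\zeta))$ shots. Our algorithms access $\rho$ only through such estimates.

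**Lemma 2 (Two-point estimates).** There is $K\ge1$ such that the following hold for all $x,y$ and $0<\beta\le1/K$, where $d=d(x,y)$.

1. Every state $\sigma$ satisfies $|b(\sigma)-b(x)|^2\le K\,\mathrm{Tr}(\sigma H_x)$. Also $\langle y|H_x|y\rangle\le Kd^2$.
2. $|y\rangle\langle y|\preceq e^{K\beta d^2}M_x$.
3. $\|M_x^{1/2}M_y^{1/2}\|\le e^{-\beta d^2/K}$.
4. The operator $J=M_x^{1/2}H_yM_x^{1/2}$ satisfies $\|J\|\le K(d^2+1/\beta)$ and $\langle y|J|y\rangle\le K\beta^2d^2$.

The proof is in Appendix A. Since $1-|x\rangle\langle x|\preceq H_x$, part 1 gives

$$|F(x)-F(y)|^2\le1-|\langle x|y\rangle|^2\le Kd(x,y)^2.\tag{2}$$

## III. Estimability along an ascending schedule

Part 2 of Lemma 2 gives the central estimate

$$Z_\beta(x)\ge F_*\,e^{-K\beta\,d(x,x_*)^2}.\tag{3}$$

The relative variance of one shot is at most $Z_{2\beta}/Z_\beta^2\le1/Z_\beta$. It is therefore $O(1/F_*)$ whenever $d(x,x_*)=O(\beta^{-1/2})$. By comparison, the worst-case bound of [1] grows as $e^{2\beta n}$. The task is to stay in this shrinking region as $\beta$ grows.

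We first extend the parameter-shift rule. To work *in the frame of $x$* means to conjugate by $U_x^\dagger$, so that $|x\rangle=|0^n\rangle$. Then

$$M_x=\prod_jm_j,\qquad m_j=\frac{1+q\sigma^z_j}{1+q},\qquad q=\tanh(\beta/2).$$

**Lemma 3 (Shift rule).** Let $\beta\in(0,\infty]$. In the frame of $x$, let $O$ act on a set $S$ of $s$ qubits. In (G), this means that $O$ is an even polynomial in the Majorana operators of those modes. Then $\mathrm{Tr}(\rho\,O\prod_{j\notin S}m_j)$ is an explicit linear combination of at most $8^s$ values $Z_\beta(y)$, with coefficients of modulus at most $q^{-s}\|O\|$.

Shifted values confine the optimum to the neighborhood of a subspace whose dimension does not depend on $n$.

**Lemma 4 (Dimension reduction).** Let $1/(Kn)\le\beta\le1/K$ and $0<\lambda<1$. Given $x$ and $\mathrm{poly}(n)$ suitably chosen values of $Z_\beta$, each to additive error $\lambda/\mathrm{poly}(n)$, one can efficiently compute a real subspace $V$ of dimension $O(\lambda^{-2})$ with

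$$\mathrm{dist}\big(b(x_*)-b(x),V\big)^2\le\frac{C}{F_*}\Big(e^{K\beta\,d(x,x_*)^2}\,\frac\lambda\beta+\nu\Big).$$

Here $\nu=0$ in (P) and (G), and $\nu=1$ in (S).

Both lemmas are proved in Appendix B.

## IV. Trainability under an ascending tilt

### A. Global optimization for arbitrary inputs

**Theorem 5 (Ascending tilt finds the global optimum).** For every $\rho$ and $0<\varepsilon\le1/2$, Algorithm 1 outputs $x$ with $F(x)\ge F_*-\varepsilon$, with probability at least $0.99$. It uses $O(\log n)$ tilts, in increasing order.

- In (P) and (G), the shots and running time are $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$.
- In (S), the number of shots is $n^{\mathrm{poly}(1/\varepsilon)}$.

In (S) we do not bound the classical running time. In (P), time $\mathrm{poly}(n,1/\varepsilon)$ is impossible unless $\mathsf{NP}\subseteq\mathsf{BQP}$ [11].

The algorithm uses the parameters

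$$\beta_t=\frac{2^t}{Kn},\qquad R=1+\sqrt{K\log(8/\varepsilon)},\qquad \eta=\frac{\varepsilon}{4K},\qquad \lambda=c\,\varepsilon^3e^{-KR^2},$$

where $c$ is a small constant. In (P) and (G) let $T=\lfloor\log_2n\rfloor$. In (S) let $T\ge0$ be the first index with $\beta_T>c\varepsilon^3$.

**Algorithm 1: ascending-tilt search.** Start with a list containing one arbitrary parameter. For $t=0,\dots,T-1$, perform two steps.

1. *Expand.* For each listed $x$, compute $V$ from Lemma 4 at tilt $\beta_t$. Take a grid in $V$ that covers the ball of radius $R/\sqrt{\beta_t}$ to within $\eta/(4\sqrt{\beta_t})$. Each grid point $v$ gives a candidate $\mathrm{Near}(b(x)+v)$.
2. *Prune.* Estimate $Z_{\beta_{t+1}}$ at each candidate to error $\varepsilon/8$, and discard those with estimate below $\varepsilon/2$. The new list is a maximal subset of the remaining candidates with pairwise distances at least $(R-1)/\sqrt{\beta_{t+1}}$.

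Then finish at infinite tilt.

- In (P) and (G), expand once more at $\beta_T$. Estimate $F$ at each candidate to error $\varepsilon/8$ and output the best.
- In (S), estimate the block of $\rho$ with at most $\mathrm{poly}(1/\varepsilon)$ excitations in the frame of each listed point, and optimize classically as specified in Appendix C.

If the list is ever empty or longer than $8/\varepsilon$, stop and output any parameter.

### B. A single trajectory

Branching is unnecessary if the global cost is only needed up to a constant factor. Consider the update

$$x\ \leftarrow\ \mathrm{Near}\big(b(\tilde\rho)\big),\qquad\tilde\rho=M_x^{1/2}\rho M_x^{1/2}/Z_\beta(x).\tag{4}$$

The state $\tilde\rho$ is never prepared. Lemma 3 gives $b(\tilde\rho)$ from shifted loss values.

**Theorem 6 (One update per doubling).** There are constants $C$ and $\beta_{\max}$ with the following property in all three families. Start from any $x$ with $\beta=\min\{1/(Kn),\beta_{\max}\}$. Alternate the update (4) with $\beta\leftarrow\min\{2\beta,\beta_{\max}\}$. After $O(\log(n/\varepsilon))$ updates and $\mathrm{poly}(n/\varepsilon)$ shots, with probability at least $0.99$,

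$$1-F(x)\le C(1-F_*)+\varepsilon.$$

The running time is $\mathrm{poly}(n/\varepsilon)$ in (P), in (G), and for one-dimensional nearest-neighbor circuits in (S).

Theorems 5 and 6 are proved in Appendix C.

## V. Limits of fixed and sparse schedules

We now allow an arbitrary adaptive, randomized optimizer with unlimited computation, and give it very precise loss values.

**Definition 7 (Loss oracle).** On query $(x,\beta)$, a *$\tau$-accurate oracle* returns $\hat Z$ with

$$|\log\hat Z-\log Z_\beta(x)|\le\tau\min\{1,\beta\}.$$

In particular, the loss has error at most $\tau$. At $\beta=0$ the oracle returns the local cost to error $\tau$. An oracle *with floor* may instead report only that $Z_\beta(x)\le\tau$, when this is true.

At fixed $\varepsilon$, the algorithms above work with any oracle with floor and a suitable $\tau=1/\mathrm{poly}(n)$.

Fix $0<\delta<1/2$. An optimizer is *defeated at level $\ell$* if there are an input with $F_*\ge1-\delta$ and an $e^{-\ell}$-accurate oracle for which its output has $F\le e^{-\ell}$ with probability at least $1-e^{-\ell}$.

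**Theorem 8 (Every scale is needed).** Consider the product ansatz. There is $c>0$, depending on $\delta$, such that the following hold for all large $n$.

- **(a) Fixed tilt.** Let $\beta\in[0,\infty]$ and $\ell=cn^{1/21}$. Every optimizer that makes at most $e^\ell$ queries, all at tilt $\beta$, is defeated at level $\ell$.
- **(b) Skipped scales.** Let $(\beta',\Lambda\beta')\subseteq[1/n,1]$ with $\Lambda\ge\log^8n$, and let $\ell=c\Lambda^{1/7}$. Every optimizer that makes at most $e^\ell$ queries, none with tilt in this interval, is defeated at level $\ell$ by an oracle with floor.

The proof is in Appendix D. A tilt that is too small cannot resolve the optimum. A tilt that is too large gives no signal until the optimum has nearly been found.

By (b), a prescribed schedule that succeeds with polynomial resources contains $\Omega(\log n/\log\log n)$ tilts, so doubling is optimal up to a factor $\log\log n$. A linear ramp from zero to a constant tilt, the form used in [1], needs $\Omega(n/\log^8n)$ steps in this model.

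## VI. Conclusion and Discussions

For state approximation, the trainability–estimability trade-off is a real obstruction at every fixed tilt, and a geometric schedule removes it. This is consistent with concentration results such as [9]. Those describe typical parameters, whereas the schedule reaches a large tilt only after it has left the typical region.

The results have two limits of scope. The upper bounds concern state approximation and say nothing about QAOA for MaxCut. The lower bound concerns optimizers that see loss values with worst-case rounding, including derivatives computed from those values. It does not cover other uses of the raw shots, from which every tilt can be computed.

We leave three questions open.

1. **Classical cost for shallow circuits.** For which architectures can Theorem 5 be made time-efficient?
2. **Shots at high accuracy.** Do $\mathrm{poly}(n,1/\varepsilon)$ shots suffice in the same access model?
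3. **Other ansätze.** Does Lemma 4 extend to every circuit family with a polynomial-dimensional dynamical Lie algebra?

# Supplemental material

## Appendix A: Proof of Lemma 2

Write $E(x,y)=\langle y|H_x|y\rangle$. Part 1 shows that $E(x,y)$ and $E(y,x)$ are both within constant factors of $d^2$. It therefore suffices to prove parts 2–4 in terms of $E$, and then take $K$ large.

### 1. Shallow circuits

The projector $h_j^x=U_x|1\rangle\langle1|_jU_x^\dagger$ is supported on $B_j$. For a set $A$ of qubits define

$$\partial A=\{i:B_i\cap A\neq\emptyset\},\qquad Q_A^x=\prod_{i\in\partial A}(1-h_i^x).$$

If $O$ is supported on $A$, then $U_x^\dagger OU_x$ is supported on $\partial A$. Hence

$$Q_A^xOQ_A^x=\langle x|O|x\rangle Q_A^x,\qquad 1-Q_A^x\preceq\sum_{i\in\partial A}h_i^x.\tag{A1}$$

All light cones and their neighborhoods used below have bounded size, and each qubit lies in boundedly many of them.

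Put $p_j=\langle y|h_j^x|y\rangle$ and $Q_j=Q^y_{B_j}$. Then $Q_j$ is supported on $A_j$ and $Q_jh_j^xQ_j=p_jQ_j$. Partition the indices $j$ into $\chi=O(1)$ classes such that the $A_j$ within a class are disjoint. The sets $\partial B_j$ within a class are then also disjoint.

*Part 1.* Let $O=P_\alpha-b_\alpha(x)$ and $Q=Q^x_{\mathrm{supp}P_\alpha}$. Since $QOQ=0$, we have $O=(1-Q)O+QO(1-Q)$. Cauchy–Schwarz gives $|\mathrm{Tr}\,\sigma O|^2\le16\,\mathrm{Tr}\,\sigma(1-Q)$. Summing over $\alpha$ and using (A1) proves the first claim.

The operator $h_j^xQ_j$ acts on $A_j$ and has norm $\sqrt{p_j}$. Its expectation is $p_j$ in $|y\rangle$ and zero in $|x\rangle$. Thus the difference $\Delta_j$ of the two marginals on $A_j$ satisfies

$$p_j\le\|\Delta_j\|_1^2\le2^{|A_j|}\|\Delta_j\|_2^2=\sum_{\mathrm{supp}P_\alpha\subseteq A_j}(b_\alpha(x)-b_\alpha(y))^2.$$

Summing over $j$ proves the second claim.

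*Part 2.* Measure the commuting projectors $h_j^x$ in the state $|y\rangle$. Within a class the outcomes are independent, because in the frame of $y$ these projectors act on disjoint sets. For $\chi\beta\le1$, Hölder's inequality over the classes gives

$$\langle y|e^{\beta H_x}|y\rangle\le\prod_j\big(1+(e^{\chi\beta}-1)p_j\big)^{1/\chi}\le e^{2\beta E(x,y)}.$$

Cauchy–Schwarz gives $|y\rangle\langle y|\preceq\langle y|M_x^{-1}|y\rangle M_x$, which completes this part.

*Part 3.* Choose a class $I$ with $\sum_{j\in I}p_j\ge E(x,y)/\chi$. We have

$$M_x\preceq\prod_{j\in I}e^{-\beta h_j^x},\qquad M_y\preceq\prod_{j\in I}e^{-\beta(1-Q_j)}.$$

The factors for different $j$ act on disjoint qubits, so

$$\|M_x^{1/2}M_y^{1/2}\|\le\prod_{j\in I}\big\|e^{-\beta h_j^x/2}e^{-\beta(1-Q_j)/2}\big\|.$$

Fix one factor and drop its indices. For a unit vector $\psi$ put

$$\phi=e^{-\beta(1-Q)/2}\psi,\qquad s=\|(1-Q)\psi\|^2+\|h\phi\|^2.$$

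Then $\|e^{-\beta h/2}\phi\|^2=1-(1-e^{-\beta})s$. Moreover

$$\sqrt p\,\|Q\psi\|=\|hQ\psi\|\le\|h\phi\|+\|(1-Q)\psi\|,$$

so $p=p\|Q\psi\|^2+p\|(1-Q)\psi\|^2\le3s$. The factor is therefore at most $e^{-\beta p/12}$, and the product is at most $e^{-\beta E(x,y)/(12\chi)}$.

*Part 4.* For $X\succeq0$ and any projector $Q$,

$$X\preceq2QXQ+2(1-Q)X(1-Q).\tag{A2}$$

Apply this to $h_j^y$ with $Q=Q^x_{B_j}$, and sum using (A1). The result is $H_y\preceq2E(y,x)+CH_x$. Since $\|H_xM_x\|\le1/\beta$, this bounds $\|J\|$.

Let $N_j=\sum_{i\in\partial B_j}h_i^x$. The factors of $M_x^{1/2}$ with $i\notin\partial B_j$ are contractions that commute with $h_j^y$. Since $h_j^y|y\rangle=0$,

$$\|h_j^yM_x^{1/2}|y\rangle\|^2\le\|(e^{-\beta N_j/2}-1)|y\rangle\|^2\le C\beta^2\langle y|N_j|y\rangle.$$

Summing over $j$ gives $\langle y|J|y\rangle\le C\beta^2E(x,y)$.

### 2. Matchgate circuits

Gaussian unitaries act orthogonally on the span of the $P_\alpha$. Consequently

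$$H_x=\tfrac12\Big(n-\sum_\alpha b_\alpha(x)P_\alpha\Big),\qquad|b(x)|^2=n,$$

and $E(x,y)=d^2/4$. The normal form of an antisymmetric matrix shows that $|b(\sigma)|^2\le n$ for every state. Hence

$$|b(\sigma)-b(x)|^2\le2n-2\,b(\sigma)\cdot b(x)=4\,\mathrm{Tr}(\sigma H_x).$$

This proves part 1.

By the Bloch–Messiah theorem [18], some Gaussian unitary maps $|x\rangle$ to $|0^n\rangle$ and maps $|y\rangle$ to a tensor product of blocks. Each block is $|0\rangle$, $|1\rangle$, or $\cos a|00\rangle+\sin a|11\rangle$ on adjacent modes. In this frame $H_x=H$. Also $H_y=UHU^\dagger$, where $U$ is the tensor product of the bit flips and two-qubit rotations that prepare these blocks. Parts 2–4 now follow from the bounds in terms of $E$ just proved for $D=1$. ∎

## Appendix B: Proofs of the estimation lemmas

###1. Proof of Lemma 3

Expand $O$ in at most $4^s$ Pauli strings or even Majorana monomials, with coefficients of modulus at most $\|O\|$. Up to a phase, each term equals $\prod_{j\in S'}\tilde\sigma_j^z$ for some $S'\subseteq S$. Here the $\tilde\sigma_j^z$ arise from the $\sigma_j^z$ by permuting Pauli axes, or by permuting the Majorana operators of $S$.

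For every sign vector $\varsigma\in\{\pm1\}^S$, the family contains a parameter $y_\varsigma$ with

$$M_{y_\varsigma}=\prod_{j\in S}\frac{1+q\varsigma_j\tilde\sigma^z_j}{1+q}\prod_{j\notin S}m_j.$$

Multiply by $\prod_{j\in S'}\varsigma_j$ and sum over $\varsigma$. This isolates the desired term, times $(2/(1+q))^sq^{|S'|}\ge q^s$. ∎

### 2. Proof of Lemma 4

Work in the frame of $x$ and put $\kappa=e^{K\beta d(x,x_*)^2}$. We will choose operators $L_i$ that annihilate $|x\rangle$, and define

$$u_i=\langle x_*|L_i|x_*\rangle,\qquad W_{ij}=\mathrm{Tr}(\rho L_j^\dagger M_xL_i).$$

Each $L_i$ has bounded norm and acts on boundedly many qubits or modes. Lemma 3 therefore estimates $W$ to operator-norm error $\lambda/\beta$ with the stated resources.

In (S), each qubit will lie in boundedly many supports. In (P) and (G), each $L_i$ will be a complex combination of the identity and the $P_\alpha$.

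**Step 1: a moment inequality.** For a unit vector $v$ let $L=\sum_i\bar v_iL_i$. Write

$$L^\dagger|x_*\rangle=\overline{v^\dagger u}\,|x_*\rangle+|t\rangle,\qquad t\perp x_*.$$

Then

$$F_*\,v^\dagger u=\langle x_*|L\rho|x_*\rangle-\langle t|\rho|x_*\rangle.$$

By Cauchy–Schwarz and Lemma 2(2),

$$|\langle x_*|L\rho|x_*\rangle|^2\le F_*\langle x_*|L\rho L^\dagger|x_*\rangle\le F_*\kappa\,v^\dagger Wv.$$

In (S), the covariance matrix of the $L_i$ in $|x_*\rangle$ has boundedly many nonzero entries in each row and column, by the light-cone property. Hence $\|t\|^2\le C$ and $|\langle t|\rho|x_*\rangle|^2\le CF_*$.

In (P) and (G), the term $\langle t|\rho|x_*\rangle$ vanishes. Indeed, consider the vectors $(A-\langle x_*|A|x_*\rangle)|x_*\rangle$, where $A$ is a real combination of the $P_\alpha$. They form a complex subspace $\mathcal T$. In the frame of $x_*$, it is the space of one excitation in (P) and of two excitations in (G). Stationarity of $F$ along $e^{isA}|x_*\rangle$ says that $\langle t'|\rho|x_*\rangle$ is real for all $t'\in\mathcal T$. Applying this also to $it'$ shows that it is zero. Finally, $t\in\mathcal T$.

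In every case,

$$|v^\dagger u|^2\le\frac C{F_*}\big(\kappa\,v^\dagger Wv+\nu\big).\tag{B1}$$

**Step 2: spectral truncation.** Suppose that

$$W=W_1+W_2,\qquad\|W_1\|\le C\lambda/\beta,\qquad\|W_2\|_2\le C/\beta,\tag{B2}$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. By Weyl's inequality, all but the largest $\lceil\lambda^{-2}\rceil$ eigenvalues of $W$ are $O(\lambda/\beta)$. The same holds for its estimate.

Let $V'$ be the span of that many top eigenvectors of the estimate. For unit $v\perp V'$ we have $v^\dagger Wv=O(\lambda/\beta)$. Thus (B1) bounds $\mathrm{dist}(u,V')^2$ by the right-hand side of the lemma.

**Step 3: shallow and product circuits.** Let $O_\alpha=P_\alpha-b_\alpha(x)$ and let $Q_\alpha$ be the projector of (A1) for the support of $P_\alpha$. Set

$$L_\alpha=\tfrac12(1+Q_\alpha)O_\alpha(1-Q_\alpha).$$

Since $Q_\alpha O_\alpha Q_\alpha=0$, we have $O_\alpha=L_\alpha+L_\alpha^\dagger$. Therefore $b(x_*)-b(x)=2\,\mathrm{Re}\,u$.

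On the bounded set of qubits where $L_\alpha$ and $Q_\alpha$ act, the product of the $m_j$ lies between $c$ and $1$. Hence $L_\alpha^\dagger M_xL_\alpha\preceq C(1-Q_\alpha)M_x$, and

$$\|W\|_2\le\mathrm{Tr}\,W\le C\,\mathrm{Tr}(\rho H_xM_x)\le C/\beta.$$

So (B2) holds with $W_1=0$. Take $V=\mathrm{Re}\,V'$.

**Step 4: matchgate circuits.** Let $c_j$ be the annihilation operators. We use Christiansen's theorem [19]: every normalized $N$-particle fermionic state satisfies

$$\sum_{i,j,k,l}\big|\langle c_i^\dagger c_j^\dagger c_kc_l\rangle\big|^2\le5N^2.$$

For number-conserving $O$ let $\omega(O)=\mathrm{Tr}(\rho M_xO)$. This functional is an average over pure states of definite particle number $N$, each multiplied by $e^{-\beta N}$. Since $Ne^{-\beta N}\le1/(e\beta)$, two bounds follow:

- The matrix $g_{ij}=\omega(c_j^\dagger c_i)$ is positive semidefinite with trace at most $1/\beta$.
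- The tensor $\Gamma_{ijkl}=\omega(c_i^\dagger c_j^\dagger c_kc_l)$ has Euclidean norm at most $1/\beta$.

Estimate $g$ to operator-norm error $\lambda/\beta$. Rotate the modes so that the estimate is diagonal and decreasing. This rotation leaves $|x\rangle$ and $M_x$ unchanged. With $r=\lceil1/\lambda\rceil$, the compression $g_{>r}$ to modes $j>r$ has norm at most $3\lambda/\beta$.

Apply Steps 1 and 2 to two families separately. For the operators $c_ic_j$, the matrix $W$ is a rearrangement of $e^{2\beta}\Gamma$. For the operators $c_i^\dagger c_j$ with $j>r$, use

$$(c_k^\dagger c_l)^\dagger c_i^\dagger c_j=\delta_{ik}\,c_l^\dagger c_j-c_l^\dagger c_i^\dagger c_kc_j.$$

Here $W$ is $I\otimes g_{>r}$ minus a rearranged subtensor of $\Gamma$. Both matrices satisfy (B2).

The remaining expectations $\langle x_*|c_i^\dagger c_j|x_*\rangle$ with $i>r\ge j$ are complex conjugates of ones already treated. Those with $i,j\le r$ span only $r^2$ real dimensions, all of which we include. The vector $b(x_*)-b(x)$ is the image of all these expectations under a real-linear map of bounded norm. Let $V$ be the image of the retained subspaces. ∎

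## Appendix C: Proofs of the trainability theorems

### 1. Proof of Theorem 5

We may assume $F_*\ge\varepsilon$. Condition on every estimate meeting its tolerance. By a union bound, this costs a factor logarithmic in the number of estimates.

We prove by induction that the list at stage $t$ has at most $8/\varepsilon$ elements and contains some $x$ with

$$d(x,x_*)\le R/\sqrt{\beta_t}.\tag{C1}$$

This holds at $t=0$, because Lemma 2(1) gives $d^2\le Kn$.

*Expansion.* Suppose $x$ satisfies (C1). For small enough $c$, Lemma 4 places $b(x_*)-b(x)$ within $\eta/(4\sqrt{\beta_t})$ of $V$. In (S), the term containing $\nu$ is absorbed because $\beta_t\le c\varepsilon^3$. By (1), some candidate $y$ satisfies

$$d(y,x_*)\le\eta/\sqrt{\beta_t}.\tag{C2}$$

Since $e^{KR^2}=\mathrm{poly}(1/\varepsilon)$, the dimension of $V$ is $\mathrm{poly}(1/\varepsilon)$. The grid therefore has $2^{\mathrm{poly}(1/\varepsilon)}$ points.

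*Pruning.* By (3),

$$Z_{\beta_{t+1}}(y)\ge\varepsilon e^{-2K\eta^2}\ge3\varepsilon/4,$$

so $y$ is not discarded. By maximality, some point of the new list lies within $(R-1)/\sqrt{\beta_{t+1}}$ of $y$. Together with (C2), this gives (C1) at stage $t+1$.

Let $y_1,\dots,y_k$ be the new list. Each has $Z_{\beta_{t+1}}\ge\varepsilon/4$. The norm of $\sum_iM_{y_i}$ equals that of the block matrix $(M_{y_i}^{1/2}M_{y_j}^{1/2})_{ij}$. By Lemma 2(3), the off-diagonal blocks have norm at most $\varepsilon/8$. Hence

$$k\varepsilon/4\le\Big\|\sum_iM_{y_i}\Big\|\le1+k\varepsilon/8,$$

and $k\le8/\varepsilon$. This completes the induction.

*Final step in (P) and (G).* We have $\beta_T>1/(2K)$. By (C2) and (2), the last expansion contains a point with fidelity at least $F_*-\sqrt2\,\varepsilon/4$. Selecting the largest estimate loses at most $\varepsilon/4$ more. Every operation on a candidate takes polynomial time, which gives the resource bound.

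*Final step in (S).* Put $E_0=KR^2/\beta_T=\mathrm{poly}(1/\varepsilon)$. Call a pair $(x,y)$ admissible if $x$ is listed and $\langle y|H_x|y\rangle\le E_0$. By (C1), some pair $(x,x_*)$ is admissible.

Let $w=\lceil256E_0/\varepsilon^2\rceil$, and let $\Pi_x$ project onto $H_x\le w$. For admissible pairs, Markov's inequality gives

$$|F(y)-\langle y|\Pi_x\rho\Pi_x|y\rangle|\le2\sqrt{E_0/w}\le\varepsilon/8.$$

In the frame of $x$, the block $\Pi_x\rho\Pi_x$ has at most $(n+1)^{2w}$ entries. Each is given by Lemma 3 with $\beta=\infty$ and $s\le2w$. Thus $n^{\mathrm{poly}(1/\varepsilon)}$ shots estimate the block to operator-norm error $\varepsilon/8$.

We then know $F(y)$ to within $\varepsilon/4$ for every admissible pair. Output the $y$ from the pair with the largest estimate. ∎

### 2. Proof of Theorem 6

Let $\delta=1-F_*$. We may assume $\delta$ is below a small constant, since otherwise the claim holds by enlarging $C$.

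Write $d=d(x,x_*)$ and suppose $\beta d^2\le1$, as holds initially. By (3), $Z_\beta(x)\ge e^{-K}/2$. Lemma 3 therefore estimates $b(\tilde\rho)$ to Euclidean error $\xi$ with $\mathrm{poly}(n/\xi)$ shots.

Apply (A2) to $J=M_x^{1/2}H_{x_*}M_x^{1/2}$ with $Q=|x_*\rangle\langle x_*|$. Lemma 2(4) gives

$$\mathrm{Tr}(\rho J)\le2\langle x_*|J|x_*\rangle+2\delta\|J\|\le2K\beta^2d^2+4K\delta/\beta.$$

By Lemma 2(1), $|b(\tilde\rho)-b(x_*)|^2\le K\,\mathrm{Tr}(\rho J)/Z_\beta(x)$. Allowing additive error $\xi$ in the distance minimized by Near, the new distance $d'$ satisfies

$$d'\le C_1\big(\beta d+\sqrt{\delta/\beta}\big)+3\xi.\tag{C3}$$

Take $\beta_{\max}=\min\{1/K,1/(4C_1)\}$, $\delta\le1/(4C_1)^2$ and $\xi\le1/20$. Then $\sqrt\beta\,d'\le0.65<1/\sqrt2$. The condition $\beta d^2\le1$ therefore survives doubling the tilt.

After $O(\log n)$ steps the tilt equals $\beta_{\max}$, and (C3) becomes $d'\le d/4+C\sqrt\delta+3\xi$. Another $O(\log(1/\xi))$ steps give $d\le C(\sqrt\delta+\xi)$. By (A2) and (2),

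$$1-F(x)\le2\delta+2Kd^2.$$

Choosing $\xi=c\sqrt\varepsilon$ proves the guarantee.

For a one-dimensional circuit, $|b(y)-r|^2$ is a sum of terms that each depend on a bounded window of gates. Discretize each gate to $\mathrm{poly}(n/\xi)$ values. Dynamic programming along the chain then computes Near to additive error $\xi$ in polynomial time. ∎

## Appendix D: Proof of Theorem 8

We use random inputs together with *reference answers* that do not depend on the input. The oracle gives the reference answer whenever Definition 7 permits it, and the exact value otherwise.

Fix the optimizer's randomness and run it on the reference answers. Its queries and output are then independent of the input. It suffices to prove two statements, each with failure probability at most $e^{-3\ell}$ over the input:

- At any fixed query, the reference answer is permitted.
- Any fixed output has fidelity at most $e^{-\ell}$.

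A union bound and averaging then give a single defeating input.

### 1. Skipped scales

Set

$$k=\big\lfloor(\delta^2\Lambda/384)^{1/7}\big\rfloor,\qquad m=\Big\lfloor\frac1{k\beta'}\Big\rfloor,\qquad p=\frac\delta k,\qquad a=\frac{p}{2k^2}.$$

For large $n$ we have $km\le n$ and $m\ge1/(2k\beta')$, and $k/\log n\to\infty$. Define two measures on the circle by

$$\mu_\pm=(1-p)\,\delta_{\pm a}+\big[p\mp(1-p)f(\varphi)\big]\frac{d\varphi}{2\pi},\qquad f(\varphi)=2\sum_{j=1}^k\sin(ja)\sin(j\varphi),$$

where $\delta_{\pm a}$ are point masses. Since $|f|\le ak(k+1)\le p$, both are probability measures. Their cosine moments agree, and their sine moments of order at most $k$ vanish. They therefore agree on all trigonometric polynomials of degree at most $k$.

Let $|\varphi\rangle$ be the qubit state with Bloch vector $(\sin\varphi,0,\cos\varphi)$. For a uniformly random $s\in\{\pm\}^k$, the input is

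$$\rho_s=\bigotimes_{i=1}^k\int|\varphi\rangle\langle\varphi|^{\otimes m}\,d\mu_{s_i}(\varphi),$$

padded with qubits in $|0\rangle$. The point masses give $F_*\ge(1-p)^k\ge1-\delta$.

For a product query, $Z_\beta$ factorizes over the blocks and the padding. Write $z_\pm$ for the two possible factors of one block.

*Small tilts.* Let $\beta\le\beta'$. Then

$$z_\pm=(1+q)^{-m}\int\prod_{j=1}^m\big(1+q\,u_j(\varphi)\big)\,d\mu_\pm,$$

where each $u_j$ is a trigonometric polynomial of degree one with $|u_j|\le1$. In the expanded product, the terms of order at most $k$ in $q$ have equal integrals under $\mu_+$ and $\mu_-$. Since $mq\le m\beta/2\le1/2$, the remaining terms have total modulus at most

$$\sum_{i>k}(mq)^i\le m\beta\,2^{-k}.$$

Also $z_\pm\ge e^{-\beta m}\ge1/e$. Hence $|\log z_+-\log z_-|\le6m\beta\,2^{-k}$.

Take the value for $s=(+,\dots,+)$ as the reference answer. It is always $6n2^{-k}$-accurate. At $\beta=0$ it is exact.

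*Large tilts.* Let $\beta\ge\Lambda\beta'$, including $\beta=\infty$. For product states,

$$\langle y|M_x|y\rangle\le e^{-(1-e^{-\beta})E(x,y)}\le e^{-\Lambda\beta'E(x,y)/2},$$

and $\sqrt E=d/2$ obeys the triangle inequality. The block states $|a\rangle^{\otimes m}$ and $|{-a}\rangle^{\otimes m}$ have $E=m\sin^2a\ge ma^2/2$. So any query has $E\ge ma^2/8$ with at least one of them. Moreover

$$\Lambda\beta'ma^2/16\ge\Lambda\delta^2/(128k^7)\ge3.$$

Thus $\min\{z_+,z_-\}\le e^{-3}+p\le1/2$, and $\mathbb E_sZ_\beta(x)\le(3/4)^k$.

The reference answer is the floor. By Markov's inequality, it is permitted except with probability $e^\ell(3/4)^k$. The case $\beta=\infty$ also bounds the fidelity of any fixed output. Taking $\ell$ to be a small constant multiple of $k$ proves (b).

### 2. A fixed tilt

Suppose first that $\beta\le n^{-1/3}$. Use the preceding construction with $\beta'=n^{-1/3}$ and $\Lambda=n^{1/3}$. Every query is at a small tilt, so the floor is never used. Since $k=\Theta(n^{1/21})$, this proves (a) in this case.

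Now suppose $\beta>n^{-1/3}$. Let $|y\rangle$ be a product of independent Haar-random qubits, and take

$$\rho_y=(1-\delta)|y\rangle\langle y|+\delta\,I/2^n.$$

Then $F_*\ge1-\delta$. At any fixed query,

$$Z_\beta(x)=(1+q)^{-n}\big[\delta+(1-\delta)\Xi\big],\qquad\Xi=\prod_{j=1}^n(1+qu_j),$$

where the $u_j$ are independent and uniform on $[-1,1]$. The inequality $\sqrt{1+v}\le1+v/2-v^2/16$, valid for $|v|\le1$, gives $\mathbb E\sqrt\Xi\le e^{-nq^2/48}$. By Markov's inequality,

$$\Pr\big[\Xi>e^{-nq^2/72}\big]\le e^{-nq^2/72},\qquad nq^2=\Omega(n^{1/3}).$$

The reference answer $\delta(1+q)^{-n}$ has logarithmic error at most $\Xi/\delta$. It is therefore $e^{-\Omega(n^{1/3})}$-accurate, except with probability $e^{-\Omega(n^{1/3})}$. Finally, every fixed output has $\mathbb E_yF(x)=2^{-n}$, and Markov's inequality completes the proof. ∎
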